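# Random games under normal mean-variance mixture joint chance constraints with unbounded mixing: sharp tail thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ player games whose payoffs are continuous and concave in each player's own strategy. Every player faces a linear joint chance constraint with independent normal mean-variance mixture rows. A Nash equilibrium is known to exist at high confidence levels when the mixing variables are bounded. We allow unbounded mixing variables and assume only an upper bound on their tails. Write the confidence level as $1-e^{-L}$. If the mixing variables are sub-Gaussian, the feasible sets are convex for all large $L$, and no weaker tail bound implies this. If row $k$ has skewness $g_k$ and mixing tail at most $\exp(-c_k\sqrt{w\log w})$ for large $w$, with $c_k>0$, the feasible sets are convex outside a set of values of $L$ of upper density at most $\Theta=\sqrt2\sum_k g_k/c_k$. At the remaining levels an equilibrium exists whenever the feasible sets are non-empty. The constant $\sqrt2$ is optimal. In particular, there are games with $\Theta$ arbitrarily close to $1$ which have no equilibrium at any large common level outside a countable set.

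*Keywords:* Chance-constrained game, Normal mean-variance mixture, Nash equilibrium, Eventual convexity

*MSC:* 90C15, 90C25, 91A10

## 1. Introduction

The existence theorem of Nash (1950) and its extensions (Debreu, 1952; Fan, 1952; Glicksberg, 1952) rest on the convexity of the strategy sets. In a chance-constrained game (CCG), a strategy is feasible if it satisfies a system of random inequalities with a prescribed probability, and convexity has to be proved. This has been done for normal rows, elliptical rows and mixtures of elliptical rows (Peng et al., 2018, 2021; Nguyen et al., 2022). The usual result is *eventual convexity*, that is, convexity at every confidence level above a threshold (Henrion and Strugarek, 2008; van Ackooij and Malick, 2019).

Skewed data are commonly modelled by normal mean-variance mixtures $\mu+\gamma W+\sqrt W\Sigma^{1/2}Z$ (Barndorff-Nielsen et al., 1982). Improving on Nguyen and Lisser (2021), Nguyen et al. (2024) prove eventual convexity and the existence of an equilibrium for independent rows of this type. They allow an arbitrary density for $W$, but its support must be a bounded interval away from zero. This excludes the generalized hyperbolic (GH) distributions which motivate the model. Zhang and Lisser (2025) study elliptical and certain skewed distributions with copulas. Zhang and Lisser (2026) prove eventual convexity for separable GH constraints, and observe that a random row is harder because the skewness of the resulting variable depends on the decision.

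In this paper, we determine how heavy the tail of an otherwise arbitrary mixing variable may be. We measure a confidence level $\alpha$ by $L=-\log(1-\alpha)$, and we put $g=(\gamma^\top\Sigma^{-1}\gamma)^{1/2}$. There are two thresholds.

* **Sub-Gaussian tails.** If $\mathbb Ee^{tW^2}<\infty$ for some $t>0$ in every row, eventual convexity holds. Under any weaker tail bound, both convexity and the existence of an equilibrium can fail at arbitrarily high levels.
* **The tail $\exp(-g\sqrt{2w\log w})$.** Beyond the first threshold, convexity still holds at a proportion of the levels. A row with mixing tail at most $\exp(-c\sqrt{w\log w})$ spoils a set of levels of upper density at most $\sqrt2g/c$. The constant is optimal, and all large levels can be spoiled once the sum of these numbers exceeds $1$.

For example, if the mixing variables have an exponential moment, only $O(\sqrt M\log M)$ of the interval of levels $[0,M]$ is lost. We also obtain eventual convexity for GH rows with exponentially decaying mixing density, and a density zero result for rows whose mixing variables are dependent.

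Our proof examines the curvature of the boundary of the feasible set. Second derivatives were used for related purposes by Gouriéroux et al. (2000) and Minoux and Zorgati (2016). Removing a small set of levels in place of assuming regularity is an idea familiar from Wiman–Valiron theory (Hayman, 1974). The scale $e^{-\sqrt w}$ is known to be critical for processes sampled at random times (Asmussen et al., 1999). We use no result from these four works.

Section 2 describes the model. Section 3 proves the convexity and existence results. Section 4 constructs games which show that both thresholds are sharp, and Section 5 concludes.

## 2. The Game Model and Basic Concepts

### 2.1. Game Model

Let $H=\{1,\dots,n\}$ be the set of players. Player $i$ chooses $x^i$ in a non-empty convex compact set $S^i\subset\mathbb R^{d_i}$ and receives the expected payoff $p_i(x^i,x^{-i})$.

**Assumption 1.** Each $p_i$ is continuous on $\prod_jS^j$ and concave in $x^i$.

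The choice of player $i$ must also satisfy

$$\mathbb P(V^ix^i\le D^i)\ge\alpha_i, \tag{1}$$

where $V^i$ is a random matrix with rows $V^{i,1},\dots,V^{i,K_i}$, $D^i\in\mathbb R^{K_i}$ and $\alpha_i\in(0,1)$. We call $L_i=-\log(1-\alpha_i)$ the *level* of player $i$, and we speak of a *common level* when all the $L_i$ are equal.

Let $X^i_L$ be the set of all solutions of (1) in $\mathbb R^{d_i}$ at level $L$. It is closed by Fatou's lemma. The feasible strategy set is $S^i\cap X^i_{L_i}$, which is non-empty at every level if $0\in S^i$ and $D^i\ge0$. A Nash equilibrium is a profile of feasible strategies from which no player has a profitable feasible deviation.

We denote by $\mathcal B_i$ the set of levels $L>0$ at which $X^i_L$ is not convex. An infeasible point between two feasible points keeps this property when $L$ decreases slightly. Hence $\mathcal B_i$ is a union of non-degenerate intervals, and it is measurable.

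### 2.2. Basic Concepts

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Definition 1.** We write $V\sim\mathrm{NMVM}(\mu,\gamma,\Sigma,W)$ if $V$ has the law of $\mu+\gamma W+\sqrt W\Sigma^{1/2}Z$, where $\Sigma$ is positive definite, $Z$ is standard normal and $W>0$ is independent of $Z$. The *skewness* of $V$ and the *tail rate* of $W$ are

$$g=\sqrt{\gamma^\top\Sigma^{-1}\gamma},\qquad c(W)=\liminf_{w\to\infty}\frac{-\log\mathbb P(W>w)}{\sqrt{w\log w}}\in[0,\infty].$$

We call $W$ *sub-Gaussian* if $\mathbb Ee^{tW^2}<\infty$ for some $t>0$.

We do not require $W$ to have a density, although it has one in all the examples of Section 4.

**Definition 2.** The *upper* and *lower densities* of a measurable set $E\subset[0,\infty)$ are the upper and lower limits of $|E\cap[0,M]|/M$ as $M\to\infty$, where $|\cdot|$ is Lebesgue measure.

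The next definition describes the levels to be removed.

**Definition 3.** Let $W$ and $g\ge0$ be given. The *cell* $j\ge1$ is the interval $I_j=[j,j+1)$. Put $\pi_j=\mathbb P(\sqrt W\in I_j)$ and $\lambda_j=-\log\pi_j$. A cell $j\ge3$ with $\pi_j>0$ is *shielded* by the cell $j'$ if $m=|j-j'|$ satisfies

$$1\le m\le\log j,\qquad \lambda_j-\lambda_{j'}\ge2g^2m^2+m\log\log j. \tag{2}$$

It is *exposed* if no cell shields it. For $L\ge3$, let

$$\Psi(L)=\sum_{\substack{j\text{ exposed}\\ \lambda_j\ge L-\log\log L}}e^{L-\lambda_j}\Big(j^2+\frac{L^4}{j^2}\Big).$$

The *exceptional set* is $\mathcal E(W,g)=\{L\ge3:\Psi(L)>1/\log L\}$.

## 3. Existence of Nash Equilibrium

**Assumption 2.** For each $i\in H$, the rows $V^{i,k}\sim\mathrm{NMVM}(\mu^{i,k},\gamma^{i,k},\Sigma^{i,k},W^{i,k})$ are independent, and $c(W^{i,k})>0$ for every $k$.

Let $g^{i,k}$ be the skewness of $V^{i,k}$. With the convention $g/\infty=0$, we put

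$$\Theta_i=\sqrt2\sum_{k=1}^{K_i}\frac{g^{i,k}}{c(W^{i,k})},\qquad\Theta=\sum_{i\in H}\Theta_i.$$

We first bound the size of the exceptional set.

**Lemma 1.** *If $c(W)>0$, the upper density of $\mathcal E(W,g)$ is at most $\sqrt2g/c(W)$. If $\mathbb Ee^{tW^\nu}<\infty$ for some $t>0$ and $\nu>1/2$, then $|\mathcal E(W,g)\cap[0,M]|=O(M^{1/(2\nu)}\log M)$.*

*Proof.* Let $M$ be large and $\ell=\log\log M$. Choose $0<c'<c''<c(W)$ and put $J=\lceil M/(c'\sqrt{2\log M})\rceil$. For $j>J$ we have $\pi_j\le\exp(-c''j\sqrt{2\log J})$, and $c''J\sqrt{2\log J}\sim(c''/c')M$. Therefore

$$e^M\sum_{j>J}\pi_j(j^2+M^4)\le1/M. \tag{3}$$

Put $J_0=M/\log^2M$ and $\Delta=2\log M+6\ell$. Let $\Delta_j=6\log M$ for $j\le J_0$, and $\Delta_j=\Delta$ for $j>J_0$. Then

$$j^2+L^4/j^2\le2e^{\Delta_j}/\log^2M\qquad(j\le J,\ L\le M).$$

Let $U$ be the union of the intervals $[\lambda_j-\Delta_j,\lambda_j+\ell]$ over the exposed cells $j\le J$. If $L\in[3,M]\setminus U$, every $j\le J$ occurring in $\Psi(L)$ satisfies $L<\lambda_j-\Delta_j$. Hence

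$$\Psi(L)\le\frac1M+\frac{2\Psi_0(L)}{\log^2M},\qquad \Psi_0(L)=\sum_{j\le J}e^{L+\Delta_j-\lambda_j}\mathbf 1_{\{L<\lambda_j-\Delta_j\}}.$$

Since $\int\Psi_0\le J$, we have $\Psi_0\le1$ outside a set of measure at most $J$. It follows that

$$|\mathcal E(W,g)\cap[0,M]|\le|U|+J. \tag{4}$$

The cells $j\le J_0$ contribute $O(M/\log M)$ to $|U|$. We add the intervals of the other exposed cells in increasing order of $j$. Let $j<j'$ be two consecutive such cells and $m=j'-j$. The interval of $j'$ increases the measure of the union by at most $\min(\Delta+\ell,|\lambda_j-\lambda_{j'}|)$.

If $m\le\log j$, then, as neither cell shields the other, this is at most

$$\min(\Delta,2g^2m^2)+m\ell\le m\big(g\sqrt{2\Delta}+\ell\big).$$

If $m>\log j$, then $m\ge\frac12\log M$, so $\Delta+\ell\le m\ell$ and the same bound holds. The gaps $m$ sum to at most $J$. Consequently

$$|U|\le J\big(g\sqrt{2\Delta}+\ell\big)+o(M)=\frac{\sqrt2\,g}{c'}M+o(M).$$

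Letting $c'\uparrow c(W)$ in (4) proves the first claim.

For the second claim, (3) holds with $J=\lceil CM^{1/(2\nu)}\rceil$ for a large constant $C$. Then (4) holds for this $J$, and $|U|\le7J\log M$. $\square$

We now fix a player and drop the index $i$. If some $D_k\le0$, every $x\ne0$ violates the constraints with probability at least $\min_{\|v\|=1}\mathbb P(V_k^\top v>0)>0$. Then $X_L\subset\{0\}$ for large $L$, and there is nothing to prove. We therefore assume that all the $D_k$ are positive. The letter $C$ denotes positive constants which depend only on the data of the constraint and may change from line to line.

For $x\ne0$ and $r>0$, let

$$s_k=\sqrt{x^\top\Sigma_kx},\quad T_k=\frac{D_k-\mu_k^\top x}{s_k},\quad b_k=\frac{\gamma_k^\top x}{s_k},\quad z_k(r)=\frac{T_k}r-b_kr.$$

Then $|b_k|\le g_k$. Inside an expectation, a function with index $k$ is evaluated at $r=\sqrt{W_k}$. The violation probabilities of row $k$ and of the whole system are

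$$G_k(x)=\mathbb E\bar\Phi(z_k),\qquad G(x)=1-\mathbb E\prod_k\Phi(z_k). \tag{5}$$

With $G(0)=0$, we have $X_L=\{G\le e^{-L}\}$. We put $\Gamma_L=\{G=e^{-L}\}$.

A prime on a function denotes its derivative with respect to $x$ in a direction $y$. Let

$$\beta_k=\frac{x^\top\Sigma_ky}{s_k^2},\qquad \sigma_k^2=\frac{(y-\beta_kx)^\top\Sigma_k(y-\beta_kx)}{s_k^2}=\min_{t\in\mathbb R}\frac{(y-tx)^\top\Sigma_k(y-tx)}{s_k^2}.$$

Then $s_k'=\beta_ks_k$ and $s_k''=\sigma_k^2s_k$. The function $u_k=-z_k'$ is given by

$$u_k(r)=\beta_kz_k(r)+\frac{\mu_k^\top y+r^2\gamma_k^\top y}{s_kr}=\frac{A_k}r+B_kr, \tag{6}$$

where

$$A_k=\frac{D_k\beta_k+\mu_k^\top(y-\beta_kx)}{s_k},\qquad B_k=\frac{\gamma_k^\top(y-\beta_kx)}{s_k},\qquad |B_k|\le g_k\sigma_k.$$

As $s_kz_k$ is affine in $x$, we have $z_k''=2\beta_ku_k-\sigma_k^2z_k$. With $Q_k=u_k^2+\sigma_k^2$, this gives

$$G_k'=\mathbb E[\phi(z_k)u_k],\qquad G_k''=\mathbb E[\phi(z_k)(z_kQ_k-2\beta_ku_k)]. \tag{7}$$

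These formulas hold, and $G$ is twice continuously differentiable, on $\Omega=\{x\ne0:\mu_k^\top x<D_k\text{ for all }k\}$. Indeed, locally in $\Omega$ the first two derivatives of $\Phi(z_k(r))$ are $O(1+r^2)$, because the Gaussian factor absorbs the powers of $1/r$ as $r\to0$. Moreover, $\mathbb EW_k<\infty$.

By the equivalence of norms, $\sigma_k\le C\sigma_l$ for all $k,l$. Since $\beta_k-\beta_1=x^\top\Sigma_k(y-\beta_1x)/s_k^2$, there is a constant $\kappa\ge0$ with $|\beta_k-\beta_1|\le\kappa\sigma_k$. Therefore

$$R_k:=z_kQ_k-2(\beta_k-\beta_1)u_k\quad\text{satisfies}\quad|R_k-z_kQ_k|\le\kappa Q_k. \tag{8}$$

For independent rows, $\log(1-G)=\sum_k\log(1-G_k)$. Suppose that $G'=0$. We differentiate this identity twice and add $2\beta_1\sum_kG_k'/(1-G_k)=0$, to obtain

$$\frac{G''}{1-G}=\sum_k\frac{\mathbb E[\phi(z_k)R_k]}{1-G_k}+\sum_k\Big(\frac{G_k'}{1-G_k}\Big)^2. \tag{9}$$

Finally, fix $\zeta\ge\kappa+1$ such that $\Phi(\zeta)^K-K\phi(\zeta)\ge1/2$. We call $r$ *critical* for row $k$ if $z_k(r)<\zeta$, and we put

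$$P=\sum_k\mathbb E[\bar\Phi(z_k)Q_k],\qquad N_k=\mathbb E[Q_k;\,z_k<\zeta].$$

Only critical values can make a negative contribution to (9), so our aim is to show that $N_k$ is small compared with $P$. Lemmas 2 and 3 use (5), but not the independence of the $W_k$.

**Lemma 2.** *Write $T=1/\|x\|$. The following statements hold for large $L$.*

1. *$\Gamma_L\subset\Omega$, and $T\to\infty$ uniformly on $\Gamma_L$ as $L\to\infty$. On $\Gamma_L$ we have $T/C\le T_k\le CT$.*
2. *If $x\in\Gamma_L$, then $G_k(x)\le e^{-L}$ for all $k$, $T\le CL^2$, and some row $l$ satisfies*
$$\mathbb E[\bar\Phi(z_l);\,W_l\le4L^2]\ge e^{-L}/(2K). \tag{10}$$
3. *If $G''\ge0$ whenever $x\in\Gamma_L$ and $G'=0$, then $X_L$ is convex.*

*Proof.* As $D>0$, the function $G$ is non-decreasing along rays and tends to $0$ at the origin. It is continuous and positive elsewhere, so it has a positive minimum on every sphere centred at the origin. Thus $X_L$ shrinks to $\{0\}$, which gives statement 1.

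We have $G_k\le G\le\sum_lG_l$, and $\mathbb P(W_l>4L^2)\le e^{-2L}$ because $c(W_l)>0$. This gives (10). In particular $z_l(r)\le L$ for some $r\le2L$, and then $T_l=rz_l(r)+b_lr^2\le CL^2$.

For $y=x$ we have $u_k=D_k/(s_kr)>0$, so the radial derivative of $G$ is positive on $\Omega$. Hence every ray meets $\Gamma_L$ once. By the implicit function theorem, the positively homogeneous function $h$ of degree one which equals $1$ on $\Gamma_L$ is twice continuously differentiable off the origin.

On a tangent space of $\Gamma_L$, the Hessian of $h$ is a positive multiple of that of $G$. Also $\nabla^2h(x)x=0$. Under the hypothesis of statement 3, $\nabla^2h$ is therefore positive semidefinite, so $h$ is convex on each line missing the origin. It is convex on lines through the origin because it is non-negative and positively homogeneous. Hence $X_L=\{h\le1\}$ is convex. $\square$

**Lemma 3.** *For large $L$, all $x\in\Gamma_L$, and all $y$, $k$ and $r>0$,*

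$$Q_k(r)\le Ce^LP\,\big(r^2+L^4/r^2\big).$$

*Proof.* Let $l$ satisfy (10). For every $k$ we have $|s_kA_k/D_k-\beta_1|\le C\sigma_l$. Hence, by Lemma 2,

$$|A_k|\le C|A_l|+CT\sigma_l\le C|A_l|+CL^2\sigma_l.$$

For $\rho\le2L$, (6) gives $|A_l|=|\rho u_l(\rho)-B_l\rho^2|\le CL^2\sqrt{Q_l(\rho)}$. Thus

$$\sigma_k^2+A_k^2/L^4\le CQ_l(\rho)\qquad(\rho\le2L).$$

We multiply by $\bar\Phi(z_l(\rho))$, integrate with respect to the law of $\sqrt{W_l}$, and use (10). This yields $\sigma_k^2+A_k^2/L^4\le Ce^LP$. The claim follows from $Q_k(r)\le2A_k^2/r^2+(2g_k^2r^2+1)\sigma_k^2$. $\square$

**Lemma 4.** *Uniformly in $x\in\Gamma_L$ and in $y$, we have $N_k\le o(1)P$ as $L\to\infty$ outside $\mathcal E(W_k,g_k)$. If $W_k$ is sub-Gaussian, this holds as $L\to\infty$ without restriction.*

*Proof.* We omit the index $k$ where no confusion arises. A critical $r$ satisfies $T_k<\zeta r+gr^2$. By Lemma 2, for large $L$,

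$$r^2\ge T/C\ge1\qquad\text{for every critical }r. \tag{11}$$

Hence every cell containing a critical point has index at least $j_L$, where $j_L\to\infty$.

For all $r,\rho>0$, we have the identities

$$z(\rho)=\frac r\rho z(r)+b(r-\rho)\Big(1+\frac r\rho\Big),\qquad u(r)=\frac\rho ru(\rho)+B(r-\rho)\Big(1+\frac\rho r\Big). \tag{12}$$

Let the cell $j$ contain a critical point, and let $m=|j-j'|\le\log j$, where $m=0$ is allowed. We apply the first identity with $r$ critical. For $\rho\in I_{j'}$ it gives

$$z(\rho)\le2\zeta+g(m+1)\Big(2+\frac{m+1}\rho\Big)\le2gm+C.$$

Now $\bar\Phi(v)\ge\phi(v+1)$ for $v\ge0$. Together with the second identity and $|B|\le g\sigma$, this gives

$$\inf_{I_{j'}}\bar\Phi(z)\ge e^{-2g^2m^2-C(m+1)},\qquad\sup_{I_j}Q\le C(m+1)^2\inf_{I_{j'}}Q. \tag{13}$$

**Case 1: the cell $j$ is shielded by $j'$.** By (2) and (13),

$$\mathbb E[Q;\sqrt W\in I_j]\le\Big(\frac C{\log j_L}\Big)^m\,\mathbb E[\bar\Phi(z)Q;\sqrt W\in I_{j'}].$$

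Each pair $(j',m)$ arises from at most two cells $j$. The shielded cells therefore contribute at most $2P\sum_{m\ge1}(C/\log j_L)^m=o(1)P$ to $N_k$.

**Case 2: the cell $j$ is exposed.** By (13) with $m=0$, we have $e^{-L}\ge G_k\ge\pi_j/C$. Hence $\lambda_j\ge L-\log\log L$ for large $L$. By Lemma 3, the exposed cells contribute at most $CP\Psi(L)$. This is at most $CP/\log L$ outside the exceptional set, which proves the first claim.

Now let $W$ be sub-Gaussian. We show that, uniformly on $\Gamma_L$,

$$e^L\,\mathbb E[W+L^4;\,z<\zeta]\to0. \tag{14}$$

By Lemma 3 and (11), this gives the second claim.

If $W$ is bounded, the expectation vanishes for large $L$, by (11). Suppose that $W$ is unbounded. For each $r_0>0$ there is $r_1$ with $q=\mathbb P(r_0\le\sqrt W\le r_1)>0$, and

$$e^{-L}\ge G_k\ge q\,\bar\Phi(T_k/r_0+gr_1).$$

Thus $\limsup L/T^2\le C/r_0^2$ for every $r_0$, that is, $L=o(T^2)$. By (11), the left side of (14) is at most $CL^4e^{L-T^2/C}$, which tends to $0$. $\square$

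These lemmas yield the convexity result.

**Lemma 5.** *Let Assumption 2 hold. There is $L_0$ such that $X_L$ is convex for every $L\ge L_0$ outside $\bigcup_k\mathcal E(W_k,g_k)$. Rows with a sub-Gaussian mixing variable may be omitted from this union.*

*Proof.* For $z\ge\zeta$ we have $\phi(z)(z-\kappa)\ge\phi(z)\ge\bar\Phi(z)$. For $z<\zeta$ we have $\phi(z)(z-\kappa)\ge\bar\Phi(z)-C$. Let $x\in\Gamma_L$ and $G'=0$. Since $1/2\le1-G_k\le1$, relations (8) and (9) give

$$\frac{G''}{1-G}\ge P-C\sum_kN_k.$$

By Lemma 4, the right side is non-negative at the stated levels. Statement 3 of Lemma 2 completes the proof. $\square$

**Theorem 1.** *Consider a CCG satisfying Assumptions 1 and 2. It has a Nash equilibrium whenever the feasible strategy sets are non-empty and $L_i\notin\mathcal B_i$ for all $i\in H$. The sets $\mathcal B_i$ have the following properties.*

1. *The upper density of $\mathcal B_i$ is at most $\Theta_i$. In particular, it is zero if $c(W^{i,k})=\infty$ for all $k$.*
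2. *If $\mathbb E\exp(t(W^{i,k})^\nu)<\infty$ for all $k$, with $t>0$ and $\nu>1/2$, then $|\mathcal B_i\cap[0,M]|=O(M^{1/(2\nu)}\log M)$.*
3. *The set $\mathcal B_i$ is bounded if each $W^{i,k}$ is sub-Gaussian or has cell masses satisfying $\pi_j\log j=o(\pi_{j-1})$.*

*Proof.* A game with non-empty convex compact strategy sets and continuous payoffs, each concave in the player's own strategy, has a Nash equilibrium (Debreu, 1952; Fan, 1952; Glicksberg, 1952). This proves the existence claim.

Statements 1 and 2 follow from Lemmas 1 and 5. If $\pi_j\log j=o(\pi_{j-1})$, every large cell $j$ of positive mass is shielded by the cell $j-1$. Then $\Psi(L)=0$ for large $L$, and statement 3 follows from Lemma 5. $\square$

Statement 3 contains the eventual convexity result of Nguyen et al. (2024), although we do not give an explicit threshold as they do. It also covers GH rows whose mixing density is proportional to $w^{a-1}e^{-(\chi/w+\psi w)/2}$ with $\psi>0$, since then $c(W)=\infty$ and $\pi_j/\pi_{j-1}=O(e^{-\psi j})$. These include the hyperbolic, normal inverse Gaussian and variance gamma laws.

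Suppose that $\Theta<1$ and that the feasible sets are non-empty at all levels. Fix $a>1/(1-\Theta)$. By statement 1, for every small $\varepsilon$, an equilibrium exists at some common violation probability between $\varepsilon^a$ and $\varepsilon$.

The set $\mathcal E(W,g)$ depends only on the law of $W$ and on $g$, and it increases with $g$. Hence, if all rows of the game have the same mixing law, the upper density of $\bigcup_i\mathcal B_i$ is at most $\sqrt2\max_{i,k}g^{i,k}/c(W)$. This bound does not depend on the numbers of players, rows or variables.

The density zero result persists when the rows are linked through their mixing variables, for instance through a single common one.

**Theorem 2.** *Let Assumption 1 hold, and let $V^{i,k}=\mu^{i,k}+\gamma^{i,k}W^{i,k}+\sqrt{W^{i,k}}(\Sigma^{i,k})^{1/2}Z^{i,k}$. For each $i$, let the standard normal vectors $Z^{i,k}$ be independent of each other and of $(W^{i,k})_k$, whose joint law is arbitrary. If $c(W^{i,k})=\infty$ for all $k$, then $\mathcal B_i$ has density zero. If all the $W^{i,k}$ are sub-Gaussian, then $\mathcal B_i$ is bounded. An equilibrium exists whenever the feasible strategy sets are non-empty and $L_i\notin\mathcal B_i$ for all $i$.*

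*Proof.* We drop the index $i$ and assume $D>0$, as before. Let $x\in\Gamma_L$ and $G'=0$. Let $\Pi_k$ and $\Pi_{kl}$ be the product in (5) with the indicated factors omitted. Differentiating (5) twice and adding $2\beta_1G'=0$ gives

$$G''=\mathbb E\Big[\sum_k\Pi_k\phi(z_k)R_k-\sum_{k\ne l}\Pi_{kl}\phi(z_k)\phi(z_l)u_ku_l\Big].$$

Let $\mathcal A=\{\min_kz_k<\zeta\}$. Outside $\mathcal A$, the integrand is at least $\frac12\sum_k\bar\Phi(z_k)Q_k$. This follows from (8), the inequality $2|u_ku_l|\le Q_k+Q_l$ and the choice of $\zeta$. On $\mathcal A$, the integrand differs from that sum by at most

$$C\sum_k\big(\bar\Phi(z_k)+(1+|z_k|)\phi(z_k)\big)Q_k\le Ce^LP\Big(L^4+\sum_kW_k\Big).$$

Here we used Lemma 3, together with $z_k(r)\ge1/r$ for $r\le1$ and large $L$. Since $\mathbb E[W_k;W_k>4L^2]=o(e^{-L})$, we obtain

$$G''\ge P\big(\tfrac12-CL^4e^L\,\mathbb P(\mathcal A)-o(1)\big). \tag{15}$$

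In the sub-Gaussian case, (14) involves only marginal laws and shows that the right side is non-negative for large $L$.

Now suppose that all tail rates are infinite. For large $M$, choose $J=o(M/\sqrt{\log M})$ with $\mathbb P(\sqrt{W_k}>J)\le e^{-2M}$ for all $k$. Cover $[1,J]$ by consecutive intervals, of length $1$ up to $\lceil\log M\rceil$ and of length $\sqrt{\log M}$ afterwards. Their number is $o(M/\log M)$.

If such an interval $I$ contains a critical point of row $k$, then (12) gives $z_k\le2\zeta+3g_k\sqrt{\log M}$ on $I$. Since $G_k\le e^{-L}$, it follows that $\mathbb P(\sqrt{W_k}\in I)\le M^Ce^{-L}$. We remove the levels $L$ for which some $k$ and $I$ satisfy

$$M^{-7}e^{-L}\le\mathbb P(\sqrt{W_k}\in I)\le M^Ce^{-L}.$$

They have total measure $o(M)$. At every other large level $L\le M$, (11) gives $\mathbb P(\mathcal A)\le K(M^{-6}e^{-L}+e^{-2M})$, so $G''\ge0$ by (15).

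In both cases Lemma 2 gives convexity, and the existence claim follows as in Theorem 1. $\square$

## 4. Games without Nash equilibrium

In this section, player 1 has a constraint in $\mathbb R^2$ which satisfies Assumption 2 with $D>0$, and $S^1$ is the closed unit disc. Let $\mathcal N$ be the open set of levels $L$ for which there are $x_-,x_+\in S^1$ with

$$\max\{G(x_-),G(x_+)\}<e^{-L}<G\big((x_-+x_+)/2\big). \tag{16}$$

At these levels the feasible set of player 1 is not convex.

A large level $L$ belongs to $\mathcal N$ if $G'=0$ and $G''<0$ for some $x\in\Gamma_L$ and some $y$. To see this, take $x_\pm=(1+\delta)(x\pm ty)$, with first $t>0$ and then $\delta>0$ small.

The next lemma turns non-convexity into non-existence, with payoffs that do not depend on the level.

**Lemma 6.** *The constraint of player 1 can be completed to a three player CCG, satisfying Assumptions 1 and 2 with $\Theta=\Theta_1$, which has no Nash equilibrium at any large common level in $\mathcal N$ outside a countable set. Players 2 and 3 each have one row with a uniform mixing variable.*

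*Proof.* Let $S^2$ be the closed unit disc and $S^3=[0,1]$. Give each of these players the row $\sqrt WZ$, with $W$ uniform on $(1,2)$, and right-hand side $1$. For $L$ above some $L_*$, their feasible sets are the disc of radius $\varrho(L)$ and the interval $[0,\varrho(L)]$. The function $\varrho$ is continuous and strictly decreasing, with values in $(0,1)$.

A pair satisfying (16) does so on an open interval of levels. Hence, up to a countable set, $\mathcal N\cap(L_*,\infty)$ is a disjoint union of open intervals $U_1,U_2,\dots$, on each of which a single pair satisfies (16). Let $a_m$ be the midpoint of the pair of $U_m$, and let $\chi_m(t)=2^{-m}\operatorname{dist}(t,\mathbb R\setminus\varrho(U_m))$. Define

$$p_3(x)=x^3,\qquad p_2(x)=-p_1(x)=\sum_m\chi_m(x^3)\,(x^2)^\top(x^1-a_m),$$

where superscripts refer to players. These payoffs are continuous and affine in each player's own strategy.

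Consider an equilibrium at a common level $L\in U_m$. Then $x^3=\varrho(L)$, so only the $m$th term of the sum is present. As $a_m$ is infeasible, $x^1\ne a_m$. The best response $x^2$ is thus a positive multiple of $x^1-a_m$, and $p_1<0$. But one of the feasible points $x_\pm$ gives player 1 a non-negative payoff, which is a contradiction. $\square$

We now construct the constraint. Let $(t_j)$ be a periodic sequence of positive numbers, and let $\tau_1$ and $\tau_2$ be the averages of $t_j$ and $t_j^2$ over a period. Put $r_1=1$ and, for $j\ge2$,

$$r_j=r_{j-1}+t_j\sqrt{\log j},\qquad q_j=q_{j-1}\exp\big(-2(r_j-r_{j-1})^2\big),$$

with $q_1$ chosen so that $\sum_jq_j=1$. Writing $\Lambda_j=-\log q_j$, we have

$$r_j\sim\tau_1j\sqrt{\log j},\qquad\Lambda_j\sim2\tau_2j\log j.$$

Let the law of $\sqrt{W_1}$ be the mixture, with weights $q_j$, of the uniform laws on $[r_j,r_j+1]$. Let $\sqrt{W_2}$ have a density $f(r)$ proportional to $\exp(-r\sqrt{\log r})$ on $[2,\infty)$. Then $c(W_1)=\sqrt2\tau_2/\tau_1$ and $c(W_2)=1/\sqrt2$.

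We take independent rows $V_k\sim\mathrm{NMVM}(0,g_ke_k,I,W_k)$, $k=1,2$, where $e_1,e_2$ is the standard basis, $g_1>1$ and $g_2>0$. Thus

$$\Theta_1=g_1\tau_1/\tau_2+2g_2. \tag{17}$$

Fix $0<\theta_1<\theta_2<\pi/2$ with $g_1\cos\theta_2>1$. Let $D_1=1$, and choose $D_2>0$ so that

$$\tau_1\sqrt{D_2(g_1/g_2)\cot\theta_1}>2\tau_2>\tau_1\sqrt{D_2(g_1/g_2)\cot\theta_2}. \tag{18}$$

**Lemma 7.** *Let $0<\varepsilon<1$. For all large $j$, the set $\mathcal N$ of this constraint contains the interval*

$$\big[\Lambda_j-(2-\varepsilon)\log j,\ \Lambda_j-\varepsilon\log j\big].$$

*Proof.* Let $L$ lie in this interval, so that $j^\varepsilon q_j\le e^{-L}\le j^{2-\varepsilon}q_j$. Put $\ell=\log j$. For $\theta\in[\theta_1,\theta_2]$, consider

$$x=\frac{(\cos\theta,\sin\theta)}{g_1r_j^2\cos\theta}.$$

At this point $b_1=g_1\cos\theta$, $b_2=g_2\sin\theta$, and

$$z_k(r)=b_k(\rho_k-r)\Big(1+\frac{\rho_k}r\Big),\qquad\rho_1=r_j,\quad\rho_2=r_j\sqrt{D_2b_1/b_2}.$$

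We use the directions $y=\|x\|(1,v)$ with $|v|\le1$. Both rows have the same $\beta$ and $\sigma$, which are bounded by $2$ in absolute value. Hence $R_k=z_kQ_k$. By (6) and $|z_2|\ge b_2|r-\rho_2|$,

$$u_1=\beta z_1+g_1r,\qquad u_2=\beta z_2+g_2vr=g_2v\rho_2+O(|z_2|). \tag{19}$$

All estimates below are uniform in $\theta$, $v$ and $L$.

**Step 1: the first row.** On a component $m<j$ of the mixture, we have $r\le r_j$ and $z_1\ge2b_1(r_j-r_m-1)$. Moreover $q_m\le q_j\exp(2(r_j-r_m)^2)$. Since $b_1\ge g_1\cos\theta_2>1$ and $r_j-r_{j-1}\to\infty$, these components contribute at most

$$q_j\sum_{m<j}e^{-(r_j-r_m)^2/C}=o(q_j)$$

to $\mathbb E[\phi(z_1)(1+|z_1|)^3]$.

On the components $m\ge j$ we have $z_1\le0$, and $\sum_{m\ge j}q_m(r_m+1)\le Cq_jr_j$. On the component $j$ itself, $b_1(r-r_j)\le-z_1\le2b_1$ and $u_1\ge r_j$. It follows that

$$G_1\le Cq_j,\qquad|G_1'|\le Cq_jr_j,\qquad\mathbb E[\phi(z_1)z_1Q_1]\le-q_jr_j^2/C. \tag{20}$$

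**Step 2: the second row.** Let $\omega=\mathbb E\phi(z_2)$. Integration over $[\rho_2-1,\rho_2]$ gives $\omega\ge f(\rho_2)/C$. For all $r\ge2$,

$$f(r)\le f(\rho_2)e^{2\sqrt\ell\,|r-\rho_2|},\qquad\phi(z_2)(1+|z_2|)^3\le Ce^{-b_2^2(r-\rho_2)^2/4}.$$

Hence $\omega\le f(\rho_2)e^{C\ell}$, and the region $|r-\rho_2|>\ell$ contributes $o(\omega)$ to $\mathbb E[\phi(z_2)(1+|z_2|)^3]$.

On the remaining region, $|z_2|\le C\ell$, and so $\phi(z_2)\le C\ell\,\bar\Phi(z_2)$. We also have $\bar\Phi\le C\phi$ on $[0,\infty)$ and $\mathbb P(z_2<0)\le f(\rho_2)$. Therefore

$$G_2/C\le\omega\le C\ell G_2,\qquad\mathbb E[\phi(z_2)(1+|z_2|)^p]\le C\ell^p\omega\quad(p=1,3). \tag{21}$$

In particular,

$$-\log G_2\sim\rho_2\sqrt{\log\rho_2}\sim\tau_1\sqrt{D_2b_1/b_2}\;j\log j.$$

**Step 3: the boundary point.** We have $L\sim2\tau_2j\log j$ and $G_1=o(e^{-L})$. By (18), $G<e^{-L}$ at $\theta_1$ and $G>e^{-L}$ at $\theta_2$. We fix $\theta$ such that $x\in\Gamma_L$. Then $G_2\sim e^{-L}$, and (21) gives

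$$j^\varepsilon q_j/C\le\omega\le C\ell j^{2-\varepsilon}q_j. \tag{22}$$

**Step 4: the curvature.** By (19) and (21), $G_2'=\omega(g_2v\rho_2+O(\ell))$. By (20) and (22), $G_1'=o(\omega\rho_2)$. Thus $G'=(1-G_2)G_1'+(1-G_1)G_2'$ has opposite signs at $v=\pm1$. We fix $v$ with $G'=0$. Then

$$|G_2'|\le Cq_jr_j,\qquad|v|\rho_2\le C(\ell+q_jr_j/\omega).$$

Using (19), (21), (22) and $r_j\ge j$, we get

$$\mathbb E[\phi(z_2)|z_2|Q_2]\le C\ell^3\Big(\omega+\frac{q_j^2r_j^2}\omega\Big)\le C\ell^4j^{-\varepsilon}q_jr_j^2.$$

The last sum in (9) is $O(q_j^2r_j^2)$. Both quantities are $o(q_jr_j^2)$, so the negative term in (20) dominates (9). Hence $G''<0$ and $L\in\mathcal N$. $\square$

**Theorem 3.** *In each of the following cases there is a three player CCG with the stated properties. It satisfies Assumptions 1 and 2, its feasible sets are non-empty at all levels, and its mixing variables have densities.*

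1. *Given $0<\eta<1$ and $\delta>0$, the game has $\Theta<\eta+\delta$, and it has no Nash equilibrium on a set of common levels of lower density at least $\eta$.*
2. *Given $\delta>0$, the game has $\Theta<1+\delta$, and the feasible set of player 1 is non-convex at every large level. There is no Nash equilibrium at any large common level outside a countable set.*
3. *Given a non-decreasing function $h:(0,\infty)\to(0,\infty)$ with $\liminf_{w\to\infty}h(w)/w^2=0$, every player has one row, and all mixing variables satisfy $\mathbb P(W>w)\le e^{-h(w)}$ for large $w$. There are arbitrarily large common levels without a Nash equilibrium.*

*Proof.* By Lemma 6, it suffices to construct the constraint of player 1 and to examine $\mathcal N$.

**Case 1.** Fix an integer $m\ge2$. Let $t_j^2=m/\eta-m+1$ if $m$ divides $j$, and $t_j=1$ otherwise. Then $\tau_2=1/\eta$. As $\Lambda_j-\Lambda_{j-1}\ge2\log j$, the intervals of Lemma 7 are disjoint, and their union has density $(1-\varepsilon)\eta$. Since $\varepsilon$ is arbitrary, the lower density of $\mathcal N$ is at least $\eta$. We have $\tau_1\to1$ as $m\to\infty$. By (17), $\Theta_1<\eta+\delta$ when $m$ is large, $g_1$ is close to $1$ and $g_2$ is small.

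**Case 2.** Let $t_j=t<1$ for all $j$, and take $\varepsilon<1-t^2$. Then $\Lambda_j-\Lambda_{j-1}=2t^2\log j$, so consecutive intervals of Lemma 7 overlap and $\mathcal N$ contains a half-line. By (17), $\Theta_1=g_1/t+2g_2$, which can be made smaller than $1+\delta$.

**Case 3.** Replacing $h(w)$ by $\max(h(w),w)$, we may assume that $h(w)\ge w$. Take one row $V\sim\mathrm{NMVM}(0,e_1,I,W)$ and $D=1$. Let the law of $\sqrt W$ be a mixture of the uniform laws on $[r_j,r_j+1]$, where now $r_1=1$ and $r_j>r_{j-1}+1$ is chosen below. The weights are

$$q_j=2^{-j}\exp\big(-h((r_j+1)^2)\big)\qquad(j\ge2),$$

and $q_1$ is the remaining mass. If $(r_{j-1}+1)^2\le w<(r_j+1)^2$, then $\mathbb P(W>w)\le\sum_{m\ge j}q_m\le e^{-h(w)}$.

At $x=e_1/r_j^2$, in the direction $y=e_2/r_j^2$, we have $\beta=0$, $\sigma=1$ and $u=0$. By (7),

$$G'=0,\qquad G''=\mathbb E[z\phi(z)],\qquad z(r)=(r_j^2-r^2)/r.$$

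The component $j$ contributes at most $-q_j/C$, with an absolute constant $C$. The later components make a non-positive contribution. The earlier ones have $r\le a:=r_{j-1}+1$, so they contribute at most $\exp(-r_j^4/(4a^2))$ when $r_j$ is large.

Given $r_{j-1}$, the hypothesis on $h$ lets us choose a large $r_j$ for which this last quantity is smaller than $q_j/C$. Then $G''<0$. The points $e_1/r_j^2$ tend to the origin, so their levels tend to infinity. Hence the open set $\mathcal N$ is unbounded. $\square$

## 5. Conclusion

For games with independent normal mean-variance mixture rows, a tail bound on the mixing variables can replace their boundedness. Sub-Gaussian tails give convex feasible sets at all high levels, and no weaker tail bound does. For positive tail rates, the non-convex common levels have upper density at most $\Theta=\sqrt2\sum g^{i,k}/c(W^{i,k})$, and the constant cannot be reduced. Provided the feasible sets are non-empty, equilibria therefore exist on a set of common levels of positive lower density when $\Theta<1$. With $\Theta$ slightly above $1$, they may be absent at all but countably many large levels.

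The results are asymptotic, and we have not made the level $L_0$ explicit. They do not cover polynomial mixing tails, such as that of the skewed Student distribution. Our examples for the second threshold use two rows, so the exact threshold for a single row remains open, as does the borderline case $\Theta=1$.
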